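\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\numberwithin{equation}{section}

\def\<{\langle}
\def\>{\rangle}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\cald{{\cal D}}
\def\calf{{\cal F}}
\def\calh{{\cal H}}
\def\calo{{\cal O}}
\def\calw{{\cal W}}
\def\Tr{\mathop{\rm Tr}}
\def\sgn{\mathop{\rm sgn}}
\def\sech{\mathop{\rm sech}\nolimits}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\def\pf{\noindent{\bf Proof. }}
\def\qed{\hfill$\square$\medskip}

\title{Weyl's law for the second adjoint process of controlled SPDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
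We study the eigenvalues of the second adjoint process for semilinear heat equations with finite dimensional noise and Nemytskii coefficients having two bounded derivatives. In space dimension $n\le 6$ they obey Weyl's law at almost every time, the weight being the second state derivative of the Hamiltonian. In every dimension $n\ge7$ this can fail. For spatially distributed optimal controls we also obtain necessary conditions at the points where two actions with different noise coefficients minimize the Hamiltonian.

\section{Introduction}

When the control acts on the noise and the set of actions is not convex, the maximum principle of S.~Peng \cite{Peng} corrects the Hamiltonian by a quadratic term, built from a second adjoint process $P$. Evolution equations with twice Fr\'echet differentiable coefficients are covered by \cite{DuMe,LuZh}. For parabolic equations with Nemytskii coefficients, Fuhrman, Hu and Tessitore \cite{FHT1,FHT2} construct $P_t$ as a bilinear form on $L^4$. Their proof uses the fact that this form absorbs a power $(-A)^\eta$, $\eta<1/4$, of the elliptic operator in each argument, and it ends with an approximation by forms of finite rank. This raises the question of how close to finite rank $P_t$ really is, that is, how its eigenvalues behave. The nearest result known to us is that of Stannat and Wessels \cite{StWe}, who represent $P_t$ by a square integrable kernel in one space dimension. Spectral asymptotics are available for a different object, the second variation of a deterministic finite dimensional problem, see \cite{Ba}.

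We answer the question when $A$ is a symmetric second order operator in divergence form, with Dirichlet conditions on a bounded domain of $\R^n$. Let $\bar H_t(x)$ be the second derivative of the Hamiltonian in the state. If $n\le6$, then for almost every $t$ the operator $P_t$ equals $\frac12(-A)^{-1/2}\bar H_t(-A)^{-1/2}$ up to a term of lower order. Its positive and negative eigenvalues are $c_\pm k^{-2/n}+o(k^{-2/n})$, where $c_\pm$ are explicit functionals of the present value $\bar H_t$ (Theorem \ref{th-weyl}). The same holds in all dimensions if the noise coefficient is affine in the state. In general the restriction $n\le 6$ is sharp (Theorem \ref{th-seven}). The obstacle is that $\bar H$ contains the martingale term of the first adjoint equation, which need be neither bounded nor continuous in time.

Thus Peng's correction is very weak at small spatial scales. If the control may depend on the space variable, a term that is discarded in the usual spike variation becomes dominant there. We show that wherever the optimal action ties in the Hamiltonian with an action having a different noise coefficient, the state derivatives of the Hamiltonian tie as well. If $2\le n\le6$, then moreover $\bar H\ge0$ at such points (Theorem \ref{th-ties}). Both statements are false for ordinary stochastic equations. A sign condition of the second kind was found by Mazari-Fouquer and Nadin \cite{MaNa} for deterministic equations with a linear control, on the set where the control lies strictly between its bounds. The finite dimensional second order conditions of \cite{ZhZh} concern another situation, in which Peng's corrected inequality degenerates.

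\section{Formulation of the problem}

Let $\calo\subset\R^n$ be a smooth bounded domain. We write $L^\rho=L^\rho(\calo)$, with norm $\|\cdot\|_\rho$, and $\<f,g\>=\int_\calo fg\,dx$. The index $j$ is always summed from $1$ to $m$. The state equation, understood in mild form, and the cost are
$$
dX_t(x)=AX_t(x)\,dt+b(x,X_t(x),u_t(x))\,dt+\sigma_j(x,X_t(x),u_t(x))\,d\beta^j_t,\qquad X_0=x_0\in L^2,
$$
$$
J(u)=\E\int_0^T\!\!\int_\calo l(x,X_t(x),u_t(x))\,dx\,dt+\E\int_\calo h(x,X_T(x))\,dx .
$$
The following assumptions are in force throughout.

\begin{hypothesis}\label{hyp}
\begin{enumerate}
\item $A={\rm div}(a\nabla\,\cdot\,)$ with Dirichlet conditions. The matrix $a(x)$ is symmetric, measurable, bounded and uniformly positive definite.
\item $\beta$ is the canonical $m$-dimensional Wiener process, $(\calf_t)$ is its completed filtration, and $\E_t=\E(\,\cdot\,|\calf_t)$.
\item $U$ is a separable metric space. The functions $b,\sigma_j,l:\calo\times\R\times U\to\R$ and $h:\calo\times\R\to\R$ are Borel, and $C^2$ in the state variable $z\in\R$. Their values at $z=0$ and their first two derivatives in $z$, denoted by primes, are bounded.
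\item A control is a progressive field $u:\Omega\times[0,T]\times\calo\to U$.
\end{enumerate}
\end{hypothesis}

The controls of \cite{FHT1} are those independent of $x$. We fix a control $\bar u$ with state $\bar X$. It is not assumed optimal before Section \ref{sec-ties}. Coefficients written without arguments are evaluated along $(\bar X,\bar u)$.

Put $L=-A$ and $S_\tau=e^{\tau A}$. Let $0<\mu_1\le\mu_2\le\dots$ be the eigenvalues of $L$, with orthonormal eigenfunctions $e_k$. By \cite{Ar}, the symmetric kernel $g_\tau$ of $S_\tau$ satisfies
\begin{equation}\label{upper}
0\le g_\tau(x,y)\le C\tau^{-n/2},\qquad S_\tau1\le1,
\end{equation}
and for every compact $Q\subset\calo$ there are $c,\tau_*>0$ such that
\begin{equation}\label{lower}
g_\tau(x,y)\ge c\,\tau^{-n/2}\qquad\hbox{if }x,y\in Q,\quad |x-y|^2\le 2n\tau,\quad \tau\le\tau_* .
\end{equation}

\section{Estimates for the variations and for the first adjoint process}

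Given an interval $[t,t']\subset[0,T]$ and bounded progressive fields $\varphi^0,\dots,\varphi^m$, set
$$
(\Gamma\zeta)_s=\int_t^sS_{s-r}(\varphi^0_r\zeta_r)\,dr+\int_t^sS_{s-r}(\varphi^j_r\zeta_r)\,d\beta^j_r,\qquad s\in[t,t'].
$$
If $\eta$ is progressive and $\sup_s\E\|\eta_s\|_2^2<\infty$, the equation $\xi=\eta+\Gamma\xi$ has the unique solution $\xi=\sum_{k\ge0}\Gamma^k\eta$ in the same class. We allow $\eta_s(x)$ to take values in $\R^N$. In the next statement $\nn{\zeta}$ is the function $(\E|\zeta(x)|^4)^{1/4}$ of $x$, and inequalities hold for a.e.\ $x$. The constant $C$ depends only on $T$, $m$ and the bound on the fields $\varphi$.

\begin{proposition}\label{pr-moments}
\begin{enumerate}
\item Suppose that $\nn{\eta_s}\le\Phi_s$, where $\Phi$ is deterministic and $S_{s-r}\Phi_r\le\Phi_s$ for $r\le s$ (for instance, $\Phi$ is constant). Then $\nn{\xi_s-\eta_s}\le C(s-t)^{1/2}\Phi_s$. The same is true with $\E_t$ in place of $\E$.
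\item For finitely many equations $\xi^i=\eta^i+\Gamma_i\xi^i$ and a constant $M$, if $\sum_i\nn{\eta^i_s}^2\le M$ for all $s$, then $\sum_i\nn{\xi^i_s}^2\le CM$.
\end{enumerate}
\end{proposition}

\pf The Burkholder and Minkowski inequalities, applied for fixed $x$, give
$$
\nn{(\Gamma\zeta)_s}^2\le C\int_t^s\big(S_{s-r}\nn{\zeta_r}\big)^2dr,
$$
and likewise conditionally on $\calf_t$. In the first case induction yields $\nn{(\Gamma^k\eta)_s}^2\le\Phi_s^2\,C^k(s-t)^k/k!$. In the second we use $(S_\tau f)^2\le S_\tau(f^2)$ and obtain $\sum_i\nn{(\Gamma_i^k\eta^i)_s}^2\le MC^k(s-t)^k/k!$. It remains to take square roots and sum over $k$. \qed

Let $Y^{t,f}$ solve $dY_s=(AY_s+b'Y_s)\,ds+\sigma_j'Y_s\,d\beta^j_s$ on $[t,T]$ with $Y_t=f\in L^2$, and put $\tilde Y^{t,f}_s=Y^{t,f}_s-S_{s-t}f$. The choice $\Phi_s=S_{s-t}|f|$ gives
\begin{equation}\label{dom}
\big(\E_t|\tilde Y^{t,f}_s(x)|^4\big)^{1/4}\le C(s-t)^{1/2}\,(S_{s-t}|f|)(x).
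\end{equation}

The first adjoint process $(p,q)$ is the unique square integrable mild solution \cite{HuPe} of
$$
-dp_t=\big[Ap_t+b'p_t+\sigma_j'q_{jt}+l'\big]\,dt-q_{jt}\,d\beta^j_t,\qquad p_T=h'.
$$
If $d\xi=(A\xi+b'\xi+F^0)\,ds+(\sigma'_j\xi+F^j)\,d\beta^j$ on $[t,T]$, with square integrable data, It\^o's formula gives the usual duality relation
\begin{equation}\label{duality}
\E_t\Big[\int_t^T\<l',\xi_s\>\,ds+\<h',\xi_T\>\Big]=\<p_t,\xi_t\>+\E_t\int_t^T\big(\<p_s,F^0_s\>+\<q_{js},F^j_s\>\big)\,ds .
\end{equation}
As in \cite{FHT1} we put $\bar H=l''+b''p+\sigma_j''q_j$ and $\bar h=h''$, so that $\E\int_0^T\|\bar H_t\|_2^2\,dt<\infty$. From now on
$$
\nu=\max(3,n/2).
$$

\begin{proposition}\label{pr-pq}
The field $p$ is bounded, and $\E\int_0^T(T-t)\|L^{1/2}q_t\|_2^2\,dt<\infty$. If $n\le6$, or if $\sigma''=0$, then
\begin{equation}\label{H}
\E\int_0^T(T-t)\,\|\bar H_t\|_\nu^2\,dt<\infty .
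\end{equation}
\end{proposition}

\pf Taking $\xi=Y^{t,f}$ in (\ref{duality}) and using (\ref{dom}), we get $|\<p_t,f\>|\le C\|f\|_1$. So $p$ is bounded.

Let $p^k,q^k,F^k$ be the components along $e_k$ of $p$, $q$ and the square integrable field $F=b'p+\sigma'_jq_j+l'$. Then
$$
\frac{d}{dt}\E|p^k_t|^2=\E\big[2\mu_k|p^k_t|^2-2p^k_tF^k_t+|q^k_t|^2\big]\ge\E\big[\mu_k|p^k_t|^2+|q^k_t|^2-\mu_k^{-1}|F^k_t|^2\big].
$$
Integrating once against $\mu_k(T-t)\,dt$ and once against $dt$, we find
$$
\E\!\int_0^T\!(T-t)\mu_k|q^k_t|^2dt\le\E\!\int_0^T\!\big(\mu_k|p^k_t|^2+T|F^k_t|^2\big)dt\le\E|p^k_T|^2+(T+\mu_1^{-1})\,\E\!\int_0^T\!|F^k_t|^2dt .
$$
We sum over $k$. The last claim follows, because $D(L^{1/2})=H^1_0\subset L^3$ for $n\le6$. \qed

\section{Expansion of the second adjoint process}

\begin{definition}[\cite{FHT1}]\label{def-P}
For $t\in[0,T]$ and $f,g\in L^4$,
$$
\<P_tf,g\>=\E_t\int_t^T\<\bar H_s,Y^{t,f}_sY^{t,g}_s\>\,ds+\E_t\<\bar h,Y^{t,f}_TY^{t,g}_T\>.
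$$
\end{definition}

We define three more forms by the same formula. In $P^0_t$ we replace $Y^{t,f}_s$ by $S_{s-t}f$. In $P^1_t$ we do the same and also replace $\bar H,\bar h$ by $|\bar H|,|\bar h|$. In $R_t$ we use $\tilde Y^{t,f}$ and $|\bar H|,|\bar h|$. By (\ref{dom}) all four forms have versions that are continuous on $L^4$, so that for fixed $t$ the null sets below can be chosen independent of $f$ and $g$. Young's inequality gives, in the sense of quadratic forms,
\begin{equation}\label{split}
\pm(P_t-P^0_t)\le\delta P^1_t+(1+\delta^{-1})R_t,\qquad\delta>0 .
\end{equation}

For a symmetric form $K$ on $L^4$ let
$$
\lambda_k^\pm(K)=\sup_{E\subset L^4,\ \dim E=k}\ \ \min_{f\in E,\ \|f\|_2=1}\pm\<Kf,f\>.
$$
If $K$ is compact on $L^2$, these are the moduli of its positive and negative eigenvalues, completed by zeros. For a compact operator with singular values $s_k(K)$ we put
$$
\cald(K)=\limsup_{k\to\infty}k^{2/n}s_k(K),
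$$
and we call $K$ \emph{negligible} if $\cald(K)=0$. We use the following standard consequences of the min-max principle, see \cite{BiSo,Si}.
\begin{itemize}
\item One has $s_{k+i-1}(KK')\le s_k(K)s_i(K')$ and $\cald(K+K')\le2^{2/n}(\cald(K)+\cald(K'))$.
\item If $\pm K\le K'$ and $K'$ is compact, then $K$ is compact and $\cald(K)\le2^{2/n}\cald(K')$.
\item (Stability.) Let $K$ and $K_i$ be compact and self-adjoint, with $\cald(K-K_i)\to0$. If $\lim_kk^{2/n}\lambda^\pm_k(K_i)=c_i$ and $c_i\to c$, then $\lim_kk^{2/n}\lambda^\pm_k(K)=c$.
\end{itemize}

We identify a real function $V$ with multiplication by $V$, and set
$$
W(V)=\tfrac12L^{-1/2}VL^{-1/2},\qquad G(V)=\int_0^\infty S_\tau VS_\tau\,d\tau,\qquad G_1(V)=\int_0^\infty\tau^2LS_\tau VLS_\tau\,d\tau .
$$
Let $\omega_n$ be the volume of the unit ball. A theorem of Birman and Solomyak \cite{BiSo} (see also \cite{BNR}, and \cite{AtMi} for $n=1$) states that for bounded $V$
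\begin{equation}\label{BS}
\lim_{k\to\infty}k^{2/n}\lambda_k^\pm(W(V))=\calw_\pm(V):=\frac1{8\pi^2}\Big(\omega_n\int_\calo\frac{V_\pm(x)^{n/2}}{\sqrt{\det a(x)}}\,dx\Big)^{2/n}.
\end{equation}
In particular $\mu_k\asymp k^{2/n}$. Hence an operator $S_\theta KS_\theta$, with $\theta>0$ and $K$ bounded, is negligible and of trace class. We call such an operator \emph{smoothing}.

\begin{proposition}\label{pr-model}
Let $V\in L^\nu$ and $w\in L^\infty$. Then $W(V)$, $G(V)$ and $G_1(V)$ are compact, and
\begin{equation}\label{clr}
\cald(W(V))+\cald(G(V))+\cald(G_1(V))\le C\|V\|_\nu .
\end{equation}
Moreover (\ref{BS}) holds, and the operators $W(V)-G(V)$ and $wW(V)w-W(w^2V)$ are negligible.
\end{proposition}

\pf Put $\gamma=n/(4\nu)\le1/2$. Cwikel's theorem \cite{Cw} says that on $L^2(\R^n)$ one has $s_k(f(x)g(-{\rm i}\nabla))\le Ck^{-1/\rho}\|f\|_\rho\|g\|_{\rho,\infty}$ for $2<\rho<\infty$. We apply it to $|V|^{1/2}(-\Delta)^{-\gamma}$ with $\rho=2\nu$. For functions extended by zero, $\|(-\Delta)^\gamma f\|_{L^2(\R^n)}\le C\|L^\gamma f\|_2$, by interpolation between the exponents $0$ and $1/2$. It follows that
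\begin{equation}\label{cw}
s_k(L^{-\gamma}VL^{-\gamma})\le C\|V\|_\nu\,k^{-1/\nu}.
\end{equation}

Write $K_{ik}=\<Ke_k,e_i\>$ and $y=\log(\mu_i/\mu_k)$. For a Schwartz function $\psi(y)=\int e^{{\rm i}\theta y}\hat\psi(\theta)\,d\theta$, the matrix $\psi(y)K_{ik}$ represents the operator
$$
\psi\diamond K=\int_\R\hat\psi(\theta)\,L^{{\rm i}\theta}KL^{-{\rm i}\theta}\,d\theta .
$$
This classical formula shows that $K\mapsto\psi\diamond K$ is bounded for the operator norm. It is also bounded for $\sup_kk^{1/\nu}s_k(K)$, which is equivalent to a unitarily invariant norm because $\nu>1$. Now
$$
W(V)_{ik}=\frac{V_{ik}}{2\sqrt{\mu_i\mu_k}},\qquad G(V)_{ik}=\sech(y/2)\,W(V)_{ik},\qquad G_1(V)_{ik}=\tfrac12\sech^3(y/2)\,W(V)_{ik}.
$$
So each of the three operators has the form $L^{\gamma-1/2}KL^{\gamma-1/2}$, where $K$ obeys the bound in (\ref{cw}). Its singular value of index $3k$ is at most $C\|V\|_\nu\,\mu_k^{2\gamma-1}k^{-1/\nu}\le C\|V\|_\nu\,k^{-2/n}$. This proves (\ref{clr}), and (\ref{BS}) extends to $L^\nu$ by stability.

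By (\ref{clr}) and density, it suffices to prove the last two claims for $V\in C_c^\infty(\calo)$. The operator $B=a\nabla V\cdot\nabla L^{-1/2}$ is then bounded, and
\begin{equation}\label{comm}
(\mu_i-\mu_k)V_{ik}=\int_\calo a\nabla V\cdot(e_k\nabla e_i-e_i\nabla e_k)\,dx=\sqrt{\mu_i}\,B_{ki}-\sqrt{\mu_k}\,B_{ik}.
\end{equation}
Therefore
$$
(\mu_i\mu_k)^{3/4}\,(W(V)-G(V))_{ik}=\frac{1-\sech(y/2)}{4\sinh(y/2)}\,\big(e^{y/4}B_{ki}-e^{-y/4}B_{ik}\big).
$$
The coefficients of $B_{ki}$ and $B_{ik}$ are Schwartz functions of $y$. So this matrix is bounded, and $s_k(W(V)-G(V))=O(k^{-3/n})$.

Finally let $C_w=wL^{-1/2}-L^{-1/2}w$. If $w\in C_c^\infty(\calo)$, then (\ref{comm}), written for $w$, gives
$$
C_w=L^{-1/4}(\psi\diamond B^*)L^{-3/4}-L^{-3/4}(\psi\diamond B)L^{-1/4},\qquad\psi(y)=\tfrac12\sech(y/4),
$$
whence $s_k(C_w)=O(k^{-2/n})$. For bounded $w$ we have $s_k(wL^{-1/2})^2=2s_k(W(w^2))$, so $\limsup_kk^{1/n}s_k(C_w)\le C\|w\|_{2\nu}$. By density, $s_k(C_w)=o(k^{-1/n})$. The identity
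$$
2wW(V)w-2W(w^2V)=C_wVL^{-1/2}w-L^{-1/2}wVC_w
$$
completes the proof. \qed

The next step freezes $\bar H$ at time $t$. A maximal inequality makes up for the lack of continuity in time.

\begin{proposition}\label{pr-freeze}
Assume (\ref{H}). For a.e.\ $t$, $\P$-a.s., the forms $P^0_t-G(\bar H_t)$ and $P^1_t-G(|\bar H_t|)$ extend to negligible operators.
\end{proposition}

\pf For $\theta<T-t$ let
$$
M_\theta(t,x)=\sup_{0<\tau\le\theta}\frac1\tau\int_t^{t+\tau}|\bar H_s(x)-\bar H_t(x)|\,ds .
$$
By Lebesgue's theorem, $M_\theta\downarrow0$ for a.e.\ $(\omega,t,x)$ as $\theta\downarrow0$. By the Fefferman--Stein inequality \cite{FeSt}, the Hardy--Littlewood maximal operator in $t$, applied for each $x$, is bounded on $L^2(\R;L^\nu)$. We apply it to $\bar H1_{[0,T']}$ for $T'<T$. Dominated convergence then shows that, for a.e.\ $t$, $\E_t\|M_\theta(t,\cdot)\|_\nu\downarrow0$ and $\bar H_t\in L^\nu$ almost surely. Fix such a $t$ and put $V^*_\theta=\E_tM_\theta(t,\cdot)$, so that $\|V^*_\theta\|_\nu\to0$ almost surely.

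Let $V_\tau=\E_t\bar H_{t+\tau}-\bar H_t$. Since $S_{\theta/2}$ maps $L^2$ into $L^\infty$, the form $P^0_t-G(\bar H_t)$ differs from $K_\theta=\int_0^\theta S_\tau V_\tau S_\tau\,d\tau$ by a smoothing operator. At a.e.\ point $x$ we have
$$
(S_\tau f)^2\le2\int_\tau^\infty|S_rf|\,|LS_rf|\,dr,\qquad\int_0^{r\wedge\theta}|V_\tau|\,d\tau\le rV^*_\theta .
$$
By Fubini's theorem,
$$
\int_0^\theta|V_\tau|(S_\tau f)^2d\tau\le V^*_\theta\int_0^\infty2r\,|S_rf|\,|LS_rf|\,dr\le V^*_\theta\int_0^\infty\big[(S_rf)^2+(rLS_rf)^2\big]dr .
$$
Integrating in $x$ gives $\pm K_\theta\le G(V^*_\theta)+G_1(V^*_\theta)$. By (\ref{clr}), $\cald(P^0_t-G(\bar H_t))\le C\|V^*_\theta\|_\nu\to0$. For $P^1_t$ the same argument applies with $V_\tau=\E_t|\bar H_{t+\tau}|-|\bar H_t|$. \qed

In $R_t$ the weight $|\bar H|$ is correlated with $\tilde Y$, and the It\^o isometry is not available. We compare $R_t$ with an operator that preserves positivity. Such comparisons of traces are classical, see \cite[Chapter 2]{Si}.

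\begin{proposition}\label{pr-rem}
Assume (\ref{H}). For a.e.\ $t$, $\P$-a.s., $R_t$ extends to a negligible operator.
\end{proposition}

\pf Let $v_\tau=(\E_t\bar H_{t+\tau}^2)^{1/2}$. By (\ref{dom}) and H\"older's inequality,
\begin{equation}\label{Rhat}
|\<R_tf,g\>|\le\<\hat R|f|,|g|\>,\qquad\hat R=C\int_0^{T-t}\tau\,S_\tau v_\tau S_\tau\,d\tau+CS_{2(T-t)} .
\end{equation}
Let $\rho=\max(1,\lfloor n/2\rfloor)$, an integer with $n/4<\rho\le\nu$. The Schatten norm of order $\rho$ of $S_\tau vS_\tau$ is at most $C\tau^{-n/(2\rho)}\|v\|_\rho$. Indeed, this follows from (\ref{upper}) for the orders $1$ and $\infty$, and then by interpolation. Moreover $\E\|v_\tau\|_\rho\le C(\E\|\bar H_{t+\tau}\|_\nu^2)^{1/2}$ by Minkowski's inequality. Since $1-n/(2\rho)>-1$, Fubini's theorem and (\ref{H}) give
$$
\E\int_0^{(T-t)/2}\tau^{1-n/(2\rho)}\|v_\tau\|_\rho\,d\tau<\infty\qquad\hbox{for a.e.\ }t .
$$
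The rest of $\hat R$ is smoothing. Hence $\Tr\hat R^\rho<\infty$ almost surely, and $R_t$ is a bounded nonnegative operator.

Let $\Pi$ project onto the functions that are constant on the sets of a finite partition of $\calo$. In the basis of normalized indicators, the entries of $\Pi\hat R\Pi$ dominate the moduli of those of $\Pi R_t\Pi$, by (\ref{Rhat}). Thus
$$
\Tr(\Pi R_t\Pi)^\rho\le\Tr(\Pi\hat R\Pi)^\rho\le\Tr\hat R^\rho .
$$
Letting $\Pi$ increase to the identity, we obtain $\Tr R_t^\rho<\infty$ and so $s_k(R_t)=o(k^{-1/\rho})$. If $n\ge2$, then $1/\rho\ge2/n$ and we are done.

Let $n=1$. The $\R^N$-valued field $\xi=(\mu_k^{1/4}\tilde Y^{t,e_k})_{k\le N}$ solves $\xi=\eta+\Gamma\xi$, where $\Gamma$ has coefficients $b',\sigma'_j$ and $\eta=\Gamma\big((L^{1/4}S_{\cdot-t}e_k)_{k\le N}\big)$. Let $\varphi$ be one of these coefficients. By Bessel's inequality, the squared length of the corresponding integrand in $\eta_s(x)$ is at most
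$$
\big\|L^{1/4}S_{r-t}\big(\varphi_r\,g_{s-r}(x,\cdot)\big)\big\|_2^2\le C(r-t)^{-1/2}(s-r)^{-1/2}.
$$
The integral of the right side over $(t,s)$ is a constant. So $\E_t|\eta_s(x)|^4\le C$, and Proposition \ref{pr-moments} gives $\E_t|\xi_s(x)|^4\le C$, uniformly in $N$. Consequently
$$
\sum_k\mu_k^{1/2}\<R_te_k,e_k\>\le C+C\int_0^{T-t}\|v_\tau\|_1\,d\tau<\infty .
$$
Thus $L^{1/4}R_tL^{1/4}$ is of trace class, and $s_{3k}(R_t)\le\mu_k^{-1/2}\,o(k^{-1})=o(k^{-2})$. \qed

\section{The Weyl Law}

\begin{theorem}\label{th-weyl}
Assume Hypothesis \ref{hyp}, and let $\bar u$ be any control. Suppose that $n\le6$, or that $\sigma''=0$, or more generally that (\ref{H}) holds. Then for a.e.\ $t\in[0,T]$, $\P$-a.s., $P_t$ extends to a compact self-adjoint operator on $L^2$,
$$
s_k\Big(P_t-\tfrac12(-A)^{-1/2}\bar H_t(-A)^{-1/2}\Big)=o(k^{-2/n}),
$$
and
\begin{equation}\label{weyl}
\lim_{k\to\infty}k^{2/n}\lambda_k^\pm(P_t)=\frac1{8\pi^2}\Big(\omega_n\int_\calo\frac{(\bar H_t(x))_\pm^{n/2}}{\sqrt{\det a(x)}}\,dx\Big)^{2/n}<\infty .
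\end{equation}
\end{theorem}

\pf Condition (\ref{H}) holds by Proposition \ref{pr-pq}. By Propositions \ref{pr-model} and \ref{pr-freeze}, $P^0_t-W(\bar H_t)$ is negligible and $\cald(P^1_t)<\infty$. By (\ref{split}) and Proposition \ref{pr-rem}, $P_t-P^0_t$ is compact and $\cald(P_t-P^0_t)\le C\delta\,\cald(P^1_t)$ for every $\delta>0$. Hence $P_t-W(\bar H_t)$ is negligible, and (\ref{weyl}) follows from (\ref{BS}) by stability. \qed

We note three consequences, valid under the same assumptions for a.e.\ $t$, almost surely on the event where $\bar H_t$ is not the zero function.
\begin{itemize}
\item The distance in operator norm from $P_t$ to the operators of rank $N$ is of exact order $N^{-2/n}$.
\item $P_t$ has a kernel in $L^2(\calo\times\calo)$ if and only if $n\le3$. So the representation of \cite{StWe} by such a kernel cannot be extended to $n\ge4$, however smooth the data are.
\item If $P_t$ has only finitely many negative eigenvalues, then $\bar H_t\ge0$ a.e.\ in $\calo$. Unlike in finite dimensions, a convex terminal cost cannot make up for concavity of the Hamiltonian.
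\end{itemize}

The bound $n\le6$ came from the embedding $H^1_0\subset L^3$. We now show that it cannot be improved.

\begin{theorem}\label{th-seven}
Let $n\ge7$ and let $A$ be as in Hypothesis \ref{hyp}. There are a compact $U$, bounded coefficients that satisfy Hypothesis \ref{hyp} and are continuous in the control, and an optimal control independent of $x$, with the following properties. For a.e.\ $t$, $\bar H_t\in L^\infty$ almost surely. For every $t<T$, almost surely,
$$
\lambda_N^+(P_t)\ge c\,N^{-(n+6)/n^2}(\log N)^{-3}\qquad\hbox{for all large }N .
$$
Since $(n+6)/n^2<2/n$, the limit in (\ref{weyl}) for the positive eigenvalues is infinite, while the integral is finite.
\end{theorem}

\pf The idea is to make $q$ a tall, narrow bump which moves very quickly.

Fix a cube $Q$ of side $\ell$ with closure in $\calo$. For $k\ge1$ divide it into $2^{kn}$ disjoint cubes $Q_{k,i}$ of side $\ell_k=2^{-k}\ell$. Let $U$ be the product of copies of $[-1,1]$ indexed by the pairs $(k,i)$. We use a single Brownian motion $\beta$ and take
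$$
x_0=0,\qquad b=h=0,\qquad\sigma(x,z,u)=1-\cos z,\qquad l(x,z,u)=\sin z\,\sum_{k,i}k^{-2}u_{k,i}1_{Q_{k,i}}(x).
$$
Every control has state $0$ and cost $0$, and so is optimal. For each of them $\bar H=q$, $\bar h=0$ and $Y^{t,f}_s=S_{s-t}f$.

At level $k$, divide $[0,\infty)$ into \emph{blocks} of length $\ell_k^2$, and each block into $2^{kn}$ \emph{slots} of length $\tau_k=2^{-kn}\ell_k^2\asymp\ell_k^{n+2}$. The \emph{window} of a slot is its initial part of length $\theta_k=k^{-2}\tau_k$. Let $\bar u_{k,i}$ vanish on the first block. On each later block let it be the sign of the increment of $\beta$ over the $i$-th window of the preceding block.

For a window $I=[t_1,t_2)$ we have $\sgn(\beta_{t_2}-\beta_{t_1})=\int_I\zeta^I_s\,d\beta_s$, where $\zeta^I_s$ is twice the centered Gaussian density of variance $t_2-s$, evaluated at $\beta_s-\beta_{t_1}$. Thus $\zeta^I_s>0$ and $\E_{t_1}\zeta^I_s=(2/(\pi\theta_k))^{1/2}$. Since $p_s=\E_s\int_s^TS_{r-s}l'_r\,dr$, the stochastic Fubini theorem gives $q=\sum_kq^{(k)}$, where $q^{(k)}$ vanishes outside the windows of level $k$ and
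$$
q^{(k)}_s=k^{-2}\zeta^I_s\int_{I'\cap[0,T]}S_{r-s}1_{Q_{k,i}}\,dr\ \ge0,\qquad s\in I .
$$
Here $I$ is the $i$-th window of a block and $I'$ is the next block. The windows of level $k$ cover a part of $[0,T]$ of measure $O(k^{-2})$. So a.e.\ $s$ lies in finitely many windows, and then $q_s\in L^\infty$.

Fix $t<T$. For large $k$ choose a window $I\subset[t+\tau_k,t+3\tau_k]$, and let $Q'$ be the corresponding cube. The next block $I'$ lies in $[0,T]$. For $s\in I$ and $r$ in the second half of $I'$ we have $\ell_k^2/2\le r-s\le2\ell_k^2$, so $S_{r-s}1_{Q'}\ge c1_{Q'}$ by (\ref{lower}). Hence $\E_tq_s\ge ck^{-2}\ell_k^2\theta_k^{-1/2}1_{Q'}$ for $s\in I$. Since $q\ge0$, it follows that
$$
P_t\ge c\,k^{-3}\ell_k^{(n+6)/2}K,\qquad K=\frac1{\theta_k}\int_IS_{s-t}1_{Q'}S_{s-t}\,ds .
$$
We have $0\le K\le1$. Put $d_k=\ell_k^n\tau_k^{-n/2}\asymp\ell_k^{-n^2/2}$. By (\ref{upper}), $\Tr K\le Cd_k$. By (\ref{lower}), used for $|x-y|^2\le\tau_k$,
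$$
\Tr K^2=\frac1{\theta_k^2}\int_{I\times I}\int_{Q'\times Q'}g_{s+s'-2t}(x,y)^2\,dx\,dy\,ds\,ds'\ge c\,d_k .
$$
The number of eigenvalues of $K$ above $\delta$ is at least $\Tr K^2-\delta\Tr K$. For a small fixed $\delta$ this is at least $c'd_k$. The corresponding eigenfunctions are bounded, so
$$
\lambda_N^+(P_t)\ge c\,k^{-3}d_k^{-(n+6)/n^2}\qquad\hbox{for }N\le c'd_k .
$$
Given a large $N$, take the least $k$ with $N\le c'd_k$. Then $d_k\asymp N$ and $k\asymp\log N$, which gives the result. \qed

If random coefficients are allowed, as in \cite{FHT2}, adding ${\rm dist}(u,\bar u_t)$ to $l$ makes $\bar u$ the only optimal control and leaves $P$ unchanged. We do not claim that $(n+6)/n^2$ is the worst possible exponent.

\section{Ties in the Maximum Principle}\label{sec-ties}

In this section it is essential that controls may depend on $x$. Let
$$
\calh_t(x,z,v)=l(x,z,v)+b(x,z,v)\,p_t(x)+\sigma_j(x,z,v)\,q_{jt}(x).
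$$
Given a control $v$, for $\phi=b,\sigma,\calh,\calh'$ we write $\delta\phi=\phi(\cdot,\bar X,v)-\phi(\cdot,\bar X,\bar u)$. A preliminary step of the proof below gives $\delta\calh\ge0$, as for deterministic parabolic equations. Our concern is the case of equality.

\begin{theorem}\label{th-ties}
Assume Hypothesis \ref{hyp} and $x_0\in L^\infty$. Let $\bar u$ be optimal among all controls, including those that depend on $x$, and let $v$ be any control. Then at a.e.\ $(\omega,t,x)$ where $\delta\calh=0$ and $\delta\sigma\ne0$, the following hold.
\begin{enumerate}
\item $\delta\calh'=0$, in every dimension $n\ge1$.
\item $\bar H\ge0$, provided that $n\ge2$ and (\ref{H}) holds; in particular if $2\le n\le6$.
\end{enumerate}
\end{theorem}

\pf \emph{Step 1: localized spikes.} Let $u$ be a control with state $X$, and let $\xi=X-\bar X$. By (\ref{duality}),
\begin{equation}\label{exact}
\begin{split}
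J(u)-J(\bar u)={}&\E\int_0^T\!\!\int_\calo\big[\calh(X,u)-\calh(\bar X,\bar u)-\calh'(\bar X,\bar u)\,\xi\big]\,dx\,dt\\
&+\E\int_\calo\big[h(X_T)-h(\bar X_T)-h'(\bar X_T)\,\xi_T\big]\,dx .
\end{split}
\end{equation}
Fix a closed cube $Q\subset\calo$. Divide it into $N^n$ cubes of side $\ell\asymp1/N$, and divide $[0,T]$ into intervals of length $\epsilon=T/N$. This gives cells $I_i\times B_i$, where $I_i=[t_i,t_i+\epsilon)$. All limits below are taken as $N\to\infty$.

For each cell let $\chi^i$ be a progressive $\{0,1\}$-valued process on $I_i$. Let $u^i_s(x)=v_s(x)$ if $(s,x)\in I_i\times B_i$ and $\chi^i_s=1$, and let $u^i=\bar u$ elsewhere. The corresponding difference of states solves $\xi^i=\eta^i+\Gamma_i\xi^i$. The coefficients of $\Gamma_i$ are difference quotients of $b$ and $\sigma$, and
$$
\eta^i_s=\int_{I_i\cap[0,s]}\chi^i_r\,S_{s-r}(1_{B_i}\delta b_r)\,dr+\int_{I_i\cap[0,s]}\chi^i_r\,S_{s-r}(1_{B_i}\delta\sigma_{jr})\,d\beta^j_r .
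$$
Proposition \ref{pr-moments}, applied to the state equation with a constant $\Phi$, gives $\nn{\bar X_s}\le C$. So $\nn{\delta b}+\nn{\delta\sigma}\le C$, and
$$
\nn{\eta^i_s}^2\le C\int_{I_i\cap[0,s]}(S_{s-r}1_{B_i})^2\,dr .
$$
Put
$$
\varrho(\tau)=\min(1,\ell^n\tau^{-n/2}),\qquad\kappa^2=\int_0^\epsilon\varrho^2\,d\tau,\qquad\kappa_1=\int_0^T\varrho\,d\tau .
$$
If $n=1$, then $\kappa\asymp\ell\sqrt{\log(1/\ell)}$ and $\kappa_1\asymp\ell$. If $n\ge2$, then $\kappa\asymp\ell$ and $\kappa_1=O(\ell^2\log(1/\ell))$. In all cases $\kappa\to0$ and $\kappa_1=o(\kappa)$.

By (\ref{upper}), $S_\tau1_B\le C\varrho(\tau)$ for each small cube $B$, and $\sum_BS_\tau1_B\le1$. Hence $\sum_i\nn{\eta^i_s}^2\le C\kappa_1$ for all $s$, and $\nn{\eta^i_s}\le C\kappa$ for $s\in I_i$. Proposition \ref{pr-moments} now yields
\begin{equation}\label{cells}
\sum_i\nn{\xi^i_s}^2\le C\kappa_1\quad(s\le T),\qquad\nn{\xi^i_s}\le C\kappa,\quad\nn{\xi^i_s-\eta^i_s}\le C\epsilon^{1/2}\kappa\quad(s\in I_i).
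\end{equation}
We sum (\ref{exact}) over the controls $u^i$ and expand to first order in the state. The remainders are at most $C(1+|q|)|\xi^i|^2$ and $C|\xi^i_T|^2$. By (\ref{cells}) and the Cauchy--Schwarz inequality in $\omega$, their total contribution is $O(\kappa_1)$. Optimality therefore gives
\begin{equation}\label{sum}
\sum_i\E\int_{I_i\times B_i}\chi^i\,\big(\delta\calh+\delta\calh'\,\xi^i\big)\,dx\,ds\ge-C\kappa_1 .
\end{equation}
Taking $\chi^i=1$ and letting $N\to\infty$, we get $\E\int_0^T\!\int_Q\delta\calh\ge0$. We may replace $v$ by $\bar u$ outside any progressive set, so
\begin{equation}\label{first}
\delta\calh\ge0\quad\hbox{a.e.}
\end{equation}

\emph{Step 2: proof of the first claim.} Replacing $v$ by $\bar u$ where $\delta\calh\ne0$, we may assume that $\delta\calh=0$ everywhere. Let $D_i\in\R$ and $w_i\in\R^m$ be the averages of $\delta\calh'$ and $\delta\sigma$ over $(I_i-\epsilon)\times B_i$, or zero if $t_i=0$. They are $\calf_{t_i}$-measurable. The step functions with these values converge to $\delta\calh'$ and $\delta\sigma$ in $L^2(\Omega\times[0,T]\times Q)$.

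On its own cell, we replace $\xi^i_s$ by $\int_{t_i}^s\chi^i_r\,(S_{s-r}1_{B_i})\,w_i\cdot d\beta_r$. The total error in $L^2(\Omega\times[0,T]\times Q)$ is $o(\kappa)$. Indeed, $\xi^i-\eta^i$ and the drift part of $\eta^i$ are $O(\epsilon^{1/2}\kappa)$. The operator $1_BS_\tau1_B$ has norm at most $C\varrho(\tau)$ on $L^2$. So, by the It\^o isometry, the square of the remaining error is at most
$$
C\kappa^2\sum_i\E\int_{I_i\times B_i}|\delta\sigma-w_i|^2\,dx\,dr=o(\kappa^2).
$$
Replacing $\delta\calh'$ by $D_i$ in (\ref{sum}) also costs $o(\kappa)$. With $\varrho_i(\tau)=\ell^{-n}\<S_\tau1_{B_i},1_{B_i}\>$ we obtain, uniformly in the choice of the $\chi^i$,
\begin{equation}\label{reduced}
\sum_i\ell^n\int_{I_i}\E\Big[\chi^i_s\,D_iw_i\cdot\int_{t_i}^s\chi^i_r\,\varrho_i(s-r)\,d\beta_r\Big]ds\ge-o(\kappa).
\end{equation}

We now let the spike react to the noise, by choosing
$$
\chi^i_s=1_{\{Z_s<0\}},\qquad Z_s=D_iw_i\cdot\int_{t_i}^s\varrho_i(s-r)\,d\beta_r .
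$$
Also put $\hat Z_s=D_iw_i\cdot\int_{t_i}^s\sgn(Z_r)\,\varrho_i(s-r)\,d\beta_r$. Condition on $\calf_{t_i}$. If $D_iw_i=0$ the cell contributes nothing. Otherwise $\chi^i=\frac12(1-\sgn Z)$ a.e., and the expression in brackets in (\ref{reduced}) equals $\frac14(1-\sgn Z_s)(Z_s-\hat Z_s)$. Both $Z_s$ and $\hat Z_s$ are centered. Reflecting the increments of $\beta$ after $t_i$ changes the sign of $Z$ and preserves $\hat Z$, so $\hat Z_s\sgn Z_s$ is centered too. The conditional expectation of the bracket is therefore
$$
-\frac14\,\E_{t_i}|Z_s|=-\frac{|D_i|\,|w_i|}{\sqrt{8\pi}}\Big(\int_0^{s-t_i}\varrho_i^2\,d\tau\Big)^{1/2}.
$$
By (\ref{lower}), $\varrho_i\ge c\varrho$ on $[\ell^2,\epsilon]$ for large $N$. So the square root is at least $c\kappa$ when $s-t_i\ge\epsilon/2$. Dividing (\ref{reduced}) by $\kappa$, we conclude that
$$
\E\int_0^T\!\!\int_Q|\delta\calh'|\,|\delta\sigma|\,dx\,dt=\lim_{N\to\infty}\sum_i\epsilon\,\ell^n\,\E\big[|D_i|\,|w_i|\big]=0 .
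$$
Since $Q$ is arbitrary, the first claim follows.

\emph{Step 3: proof of the second claim.} Let $E\subset\calo$ be a Borel set. Consider the problem with two actions: at time $t$, either use $\bar u_t$, or use $v_t$ on $E$ and $\bar u_t$ elsewhere. Always choosing the first action is optimal. Peng's inequality is proved in \cite[Theorem 3.3]{FHT2} for progressive random coefficients of linear growth with two bounded continuous derivatives. It requires a semigroup that is bounded on the spaces $L^\rho$, $2\le\rho<\infty$, and analytic on $L^4$ with compact resolvent. This holds here, because $S_\tau$ is symmetric and satisfies (\ref{upper}). Thus, for a.e.\ $t$, almost surely,
\begin{equation}\label{peng}
\<\delta\calh_t,f\>+\tfrac12\<P_t(f\delta\sigma_{jt}),f\delta\sigma_{jt}\>\ge0
\end{equation}
for $f=1_E$. Let $E$ run through a countable algebra generating the Borel sets. These indicators are weak$^*$ dense in $\{0\le f\le1\}$, and $P_t$ is compact by Theorem \ref{th-weyl}. So for a.e.\ $t$, almost surely, (\ref{peng}) holds for all $0\le f\le1$.

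Fix such a pair $(t,\omega)$ at which Theorem \ref{th-weyl} also holds. Suppose that for some $M$ the set
$$
E=\{x:\ \delta\calh_t=0,\ \ 0<|\delta\sigma_t|\le M,\ \ \bar H_t<0\}
$$
has positive measure. Put $w=1_E\,\delta\sigma_t$ and $K=w_jP_tw_j$. By (\ref{peng}), $\<Kf,f\>\ge0$ for every bounded $f\ge0$. Taking $f=g_{\tau/2}(\cdot,y)$ and integrating in $y$ gives $\Tr(KS_\tau)\ge0$.

By Theorem \ref{th-weyl} and Proposition \ref{pr-model}, $K=W(V)+K'$, where $V=|w|^2\bar H_t\le0$ and $K'$ is negligible. Let $\Lambda(\tau)=\sum_k\mu_k^{-1}e^{-\tau\mu_k}$. As $\tau\to0$ we have $\Lambda(\tau)\asymp\int_\tau^1s^{-n/2}ds$, which tends to infinity because $n\ge2$. Since $s_k(K')=o(\mu_k^{-1})$,
$$
|\Tr(K'S_\tau)|\le\sum_ks_k(K')\,e^{-\tau\mu_k}=o(\Lambda(\tau)).
$$
On the other hand $V<0$ on $E$, so (\ref{lower}) gives, for small $\tau$,
$$
\Tr(W(V)S_\tau)=\frac12\int_\calo V(x)\int_\tau^\infty g_s(x,x)\,ds\,dx\le-c\,\Lambda(\tau).
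$$
This contradicts $\Tr(KS_\tau)\ge0$. \qed

Neither claim holds for ordinary stochastic equations. Take $dX=u\,d\beta$, $X_0=0$, $U=\{0,1\}$ and $J=\E\int_0^1(uX-X^2)\,dt+2\E X_1^2$. Both $\E\int_0^1u^2dt$ and $\E\int_0^1X^2dt$ are at most $\E X_1^2$, so $J\ge0$ and $\bar u=0$ is optimal. For $v=1$ we have $\delta\calh=0$, while $\delta\calh'=1$ and $\bar H=-2$.

The first claim can rule out singular controls altogether. As an example we take a harvesting problem with effort $u$, price $\alpha$, unit cost of effort $c_0$ and random catchability.

\begin{corollary}
Let $n\ge1$, $m=1$, $U=[0,1]$ and $x_0\in L^\infty$. Assume Hypothesis \ref{hyp}, with
$$
b=b^0(x,z)-uz,\qquad\sigma=\sigma^0(x,z)-\varsigma uz,\qquad l=l^0(x,z)+(c_0-\alpha z)u,
$$
where $\alpha,\varsigma,c_0$ are constants, $\varsigma\ne0$ and $c_0\ne0$. Then every control that is optimal among all controls, including those that depend on $x$, takes only the values $0$ and $1$ almost everywhere.
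\end{corollary}

\pf Put $\Psi=\alpha+p+\varsigma q$. Then
$$
\delta\calh=(v-\bar u)(c_0-\bar X\Psi),\qquad\delta\calh'=-(v-\bar u)\Psi,\qquad\delta\sigma=-(v-\bar u)\,\varsigma\bar X .
$$
On $\{0<\bar u<1\}$, inequality (\ref{first}) for $v=0$ and $v=1$ gives $\bar X\Psi=c_0\ne0$. There, for $v=0$, we have $\delta\calh=0$, $\delta\sigma\ne0$ and $\delta\calh'\ne0$. By Theorem \ref{th-ties} this set is null. \qed

\end{document}
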